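# Data-Driven Caching with Set-Valued Private Preferences: The Limits of Few Survey Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—A natural design for caching under local differential privacy (LDP) surveys the users once, builds an ambiguity set, and optimizes against it. We study this design when a user can be served by any member of a private set of resources, so that choosing $k$ of $F$ resources is a maximum coverage problem. Our results concern $\epsilon$-LDP protocols with $n$ users, $1/F\le\epsilon\le\ln F$, and approximation ratios up to an additive $1/F$. For $F\ge k^7$ and $n$ at least a fixed power of $F$, the best one-round ratio is $\Theta(\min\{1,(\log n/\log F)^2/k\})$, and robust optimization over a moment ambiguity set attains it. For $F\ge k^2$ and $n\ge F$, every $r$-round protocol has ratio $O(r\log^2 n\cdot k^{-6^{-r}/3})$, even if preferences are exchangeable within $r+3$ hidden genres. Conversely, with $N$ hidden genres, $\log_2\log_2k+2$ rounds and $F^{O(N\log\log k)}$ users give a constant ratio. For arbitrary preferences and quasi-polynomially many users, a gap between $\Omega(\log\log k)$ and $O(\log F)$ rounds remains.**

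***Index Terms*—Caching, local differential privacy, maximum coverage, round complexity, data-driven optimization**

## I. Introduction

Edge caching relieves the backhaul only if the content provider (CP) leases the right resources. Choosing them requires data that users may not wish to disclose. Zhang *et al.* [1] proposed a three-step design for this problem. The CP surveys the users once through the LDP mechanism dBitFlip [2], forms an ambiguity set in a $\zeta$-structure metric, and maximizes its worst-case revenue. In their model each user wants one file and can use every leased access point (AP), so a single popularity histogram contains all the relevant information.

In a wireless network, a user is usually served by any one of several resources. The user may be in range of several APs [3] or may accept any of several related files [4]. The hit rate then depends on how the users' private sets overlap. The greedy algorithm still achieves the ratio $1-1/e$ [5], but it needs a new survey for each of the $k$ resources it selects. This raises two questions. How good can the one-survey design be, over all mechanisms and all ambiguity sets? If it is poor, how many surveys are needed?

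We answer the first question up to a constant factor for large catalogs. We answer the second up to a constant factor in a block model of preferences. Throughout, $k\ge4$, $F\ge k^2$ and $1/F\le\epsilon\le\ln F$, and ratios allow an additive loss of $1/F$. The contributions are as follows.

- For $F\ge k^7$ and $n\ge F^{C_0}$, where $C_0$ is a universal constant, the best one-round ratio is $\Theta(\min\{1,(\log n/\log F)^2/k\})$ (Theorem 1). With polynomially many users, no one-round protocol improves by more than a constant factor on the ratio $1/k$ obtained by leasing the single most popular resource.
- For $n\ge F$, every $r$-round protocol has ratio $O(r\log^2n\cdot k^{-6^{-r}/3})$ (Theorem 2). Hence, for each fixed $r$, a constant ratio requires $\exp(k^{\Omega(1)})$ users. The randomizers are arbitrary, the same users may answer in every round, and the hard distributions have only $r+3$ hidden genres.
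- With $N$ hidden genres and $1\le r\le\log_2\log_2k$, a protocol with $r+2$ rounds and $F^{O(Nr)}$ users has ratio $k^{-2^{-r}}/16$ (Theorem 3). The round complexity of this model is therefore $\Theta(\log\log k)$ when $N\ge\log_2\log_2k+3$ and $n$ is sufficiently large but quasi-polynomial in $k$ (Corollary 1).

The lower bounds come from a *lock* placed on a preference distribution. A small group of users with large sets cancels the low-order moments of everyone else. A hidden relabeling then prevents the CP from recognizing that group until one round has passed. Locks can be stacked, and each raises the size of the instance to a constant power. The algorithm shows that this growth is unavoidable in the genre model: each round of second moments takes a square root of the remaining gap.

Section II reviews related work, and Section III gives the model. Section IV states and proves the theorems. Section V evaluates their consequences, and Section VI concludes.

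**TABLE I. Notation List**

| Symbol | Definition |
|---|---|
| $\mathcal F$, $F$ | Catalog of resources and its size |
| $k$, $n$, $r$ | Leasing budget, number of users, number of rounds |
| $A$, $P$ | A user's private set and its distribution |
| $h(S)$, $V$ | Hit rate of $S$ and the optimal hit rate |
| $P\langle T\rangle$ | Moment $P(T\subseteq A)$ |
| $\mathcal G_N$ | Distributions with at most $N$ hidden genres |
| $\epsilon$, $\theta$, $\mathcal D$ | Privacy budget, tolerance level, ambiguity set |

## II. Related Work

Private maximum coverage has mainly been studied with a trusted curator. Gupta *et al.* [6] gave a private greedy algorithm, and Chaturvedi *et al.* [7] extended it to matroid constraints. Dhulipala and Li [8] considered a privacy notion that protects one incidence at a time. We know of no earlier bound on the coverage ratio of local protocols with few rounds and arbitrary randomizers.

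Kasiviswanathan *et al.* [9] related LDP to statistical queries and showed that interaction can save exponentially many users. Daniely and Feldman [10] and Edmonds *et al.* [11] gave general one-round lower bounds for learning and query release. The closest earlier work is that of Dagan and Feldman [12], who proved exponential one-round lower bounds for large-margin learning and convex optimization. They use a mixture component of small weight to match moments, and our masking step follows that idea. They left the multi-round case open for their problems. Joseph *et al.* [13] obtained a round hierarchy for sequential protocols from pointer chasing. Gopi *et al.* [14] used doubly logarithmically many rounds for hypothesis selection, where interaction saves a polynomial factor.

Without privacy, Balkanski and Singer [15] showed that constant-factor submodular maximization needs nearly logarithmically many rounds of value queries. Such bounds do not transfer to LDP, because a user may apply any function to the whole private set.

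We borrow three further tools. The achievability part of Theorem 1 is the approximate inclusion–exclusion of Linial and Nisan [16]. The hidden relabeling is a sparse form of Sherstov's pattern matrix method [17]. Proposition 2, included for comparison, uses the standard multiplicative method for positive linear programs [18].

## III. Network Model and Preliminaries

### A. System Description

The CP selects resources from $\mathcal F=[F]$. A resource may be an AP, a file, or a copy of a file at a given AP. User $u$ holds a private set $A_u\subseteq\mathcal F$, possibly empty, and is served if some member of $A_u$ is selected. The sets are drawn independently from an unknown distribution $P$. The CP outputs a set $S$ with $|S|\le k$, and we write

$$h(S)=P(A\cap S\ne\emptyset),\qquad V=\max_{|S|\le k}h(S).$$

We fix an optimal set $S^*$ with $|S^*|=k$ and put $X=|A\cap S^*|$. When all private sets are singletons, $h$ is linear, as in [1].

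***Definition 1:*** A protocol has *ratio* $\rho\in[0,1]$ on a class of distributions if $\mathbb E\,h(S)\ge\rho V-1/F$ for every $P$ in the class. If no class is named, all distributions are meant.

***Definition 2:*** A distribution $P$ belongs to $\mathcal G_N$ if $\mathcal F$ can be partitioned into at most $N$ *genres* so that $P$ is invariant under permutations within genres. The CP knows $N$ but not the partition.

Thus the numbers of resources that a user takes from the different genres may have any joint law. Given these numbers, the resources are chosen uniformly.

For a signed measure $\sigma$ on subsets of a finite set, the *moment* of $T$ is $\sigma\langle T\rangle=\sigma\{A:T\subseteq A\}$. Its *order* is $|T|$. We write $\sigma\phi$ for $\int\phi\,d\sigma$, and $x(A)$ for $\sum_{f\in A}x_f$. We always assume $k\ge4$, $F\ge k^2$ and $1/F\le\epsilon\le\ln F$. Implied constants are universal unless stated otherwise.

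### B. Threat Model

The CP sees every message and has unlimited computing power. Users follow the protocol and trust no other party. The entire set $A_u$ is protected, across all rounds together.

### C. Local Differential Privacy Preliminaries

***Definition 3:*** In round $j$ of an $r$-round protocol, all users simultaneously and independently send messages from countable alphabets. User $u$ draws a message from a kernel $Q_{u,j}(\cdot\mid A_u)$, which may depend on public randomness and on all earlier messages. The protocol is $\epsilon$-LDP if, for each value of the public randomness, replacing one set $A_u$ changes the probability of each transcript by at most a factor $e^\epsilon$.

Given the sets, the probability of the first $j$ rounds of a transcript factors as $\prod_u q_{u,j}(A_u)$, where $q_{u,j}$ is the product of user $u$'s first $j$ kernels. For every transcript that can occur, privacy gives

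$$e^{-\epsilon}\le q_{u,j}(A)/q_{u,j}(\emptyset)\le e^{\epsilon}\quad\text{for all }A.\tag{1}$$

## IV. Data-Driven Coverage Maximization with Local Differential Privacy

### A. Protecting Private Preference Sets

All of our protocols use randomized response [19], and each user sends one bit in total.

***Lemma 1:*** Let $0<\theta\le1$ and $\phi_1,\dots,\phi_q:2^{\mathcal F}\to[0,1]$. One $\epsilon$-LDP round with $O(qF^2\theta^{-2}\log(qF))$ fresh users estimates every $P\phi_i$ within $\theta$, except with probability $F^{-3}$.

*Proof:* Divide the users equally among the functions. A user assigned to $\phi$ sends the bit 1 with probability $(1+(e^\epsilon-1)\phi(A))/(1+e^\epsilon)$. After debiasing, the report ranges over an interval of length $(e^\epsilon+1)/(e^\epsilon-1)\le3F$. Hoeffding's inequality and a union bound finish the proof. ∎

We also need a rounding rule. For $x\ge0$, put $\Psi(x)=\mathbb E[1-e^{-x(A)}]$. If $\|x\|_1\le k$, make $k$ independent draws, each selecting $f$ with probability $x_f/k$ and nothing otherwise. The resulting set satisfies

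$$\mathbb E\,h(S)=\mathbb E[1-(1-x(A)/k)^k]\ge\Psi(x).\tag{2}$$

### B. Data-Driven Analysis of a Single Survey

***Theorem 1:*** There is a universal constant $C_0$ such that, for $F\ge k^7$ and $n\ge F^{C_0}$, the best ratio of a one-round $\epsilon$-LDP protocol with $n$ users is

$$\Theta\left(\min\left\{1,\ \frac1k\Big(\frac{\log n}{\log F}\Big)^2\right\}\right).$$

We prove achievability here and the converse in Section IV-C.

*Proof of achievability:* Fix an integer $1\le t\le k$ and set $\theta=F^{-t-1}/16$. By Lemma 1, $F^{C_0t}$ users give estimates $\hat P_T$ within $\theta$ of all moments of orders $1,\dots,t$, for a suitable $C_0$. Define

$$\mathcal D=\{P':|P'\langle T\rangle-\hat P_T|\le\theta\text{ for }1\le|T|\le t\}.$$

This is a ball in the $\zeta$-structure metric generated by the functions $\mathbf 1\{T\subseteq A\}$. The CP outputs a set $S$ of size $k$ that maximizes $\min_{P'\in\mathcal D}h_{P'}(S)$, or any set if $\mathcal D$ is empty.

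Let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$, and put

$$\Gamma=\mathrm{Ch}_t\Big(\frac{k+1}{k-1}\Big)\ge1+\frac{2t^2}{k-1},\qquad p(s)=1-\frac1\Gamma\,\mathrm{Ch}_t\Big(\frac{k+1-2s}{k-1}\Big).$$

Then $p(0)=0$, and $|p(s)-1|\le1/\Gamma$ for $1\le s\le k$. Newton's formula gives $p(X)=\sum_{d=1}^tc_d\binom Xd$. Here $|c_d|\le2^{d+1}$, because $c_d$ is a $d$th difference of values bounded by 2. The expectation of $\binom Xd$ is a sum of at most $k^d$ moments of order $d$.

Suppose that $P\in\mathcal D$. For every $P'\in\mathcal D$, the expectations of $p(X)$ under $P$ and $P'$ differ by at most $8\theta(2k)^t\le1/(2F)$. Therefore

$$h_P(S)\ge\min_{P'\in\mathcal D}h_{P'}(S^*)\ge\frac{\Gamma-1}{\Gamma+1}V-\frac1{2F}\ge\frac{t^2}{k-1+t^2}V-\frac1{2F}.$$

The event $P\notin\mathcal D$ costs at most $F^{-3}$. Take $t=\min\{k,\lfloor\log n/(C_0\log F)\rfloor\}$. ∎

### C. Limits of Coverage Maximization with Few Surveys

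*1) Masking the low-order moments:* Fix an integer $t\ge1$ and $0<\delta\le1/4$, and let $P$ be a distribution on subsets of a finite set $E$. A *mask* for $P$ is a pair $(\mu,\nu)$, where $\mu$ is a nonnegative measure of mass $\delta$ and $\nu$ is a signed measure, such that

$$|\nu|\le\mu,\qquad\nu\langle\emptyset\rangle=0,\qquad\nu\langle T\rangle=P\langle T\rangle\quad(1\le|T|\le t).$$

The measure $P+\mu-\nu$ then dominates $P$, while its moments of orders $1,\dots,t$ are those of $\mu$.

***Lemma 2:*** Let $\gamma\le\delta/(4t^2)$. Suppose that a random set $B\subseteq E$ and random variables $g_1,\dots,g_t$ satisfy

$$|g_d|\le\gamma^d,\qquad\mathbb E[g_d\mathbf 1\{T\subseteq B\}]=P\langle T\rangle\quad\text{whenever }|T|=d.\tag{3}$$

Then $P$ has a mask in which $\mu$ depends only on $t,\delta,\gamma$ and the law of $B$. Moreover, $\mu\langle T\rangle\le\delta\Pr(T\subseteq B)$ for all $T$.

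*Proof:* Markov's inequality [20] states that $\max|p'|\le2t^2\max|p|$ on $[0,1]$ for polynomials of degree at most $t$. Hence the coefficient of $\lambda^d$ in $p$ is at most $(2t^2)^d\max|p|$ in absolute value. By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa_d$ on $[0,1]$ of total variation at most $(2t^2)^d$ with

$$\int\lambda^i\,d\kappa_d=\mathbf 1\{i=d\},\qquad0\le i\le t.$$

Let $\tau_{\lambda,B}$ be the law of the set that keeps each member of $B$ independently with probability $\lambda$. Its moments are $\lambda^{|T|}\mathbf 1\{T\subseteq B\}$. Put

$$\nu=\sum_{d=1}^t\int\mathbb E[g_d\,\tau_{\lambda,B}]\,d\kappa_d,\qquad\mu'=\sum_{d=1}^t\gamma^d\int\mathbb E[\tau_{\lambda,B}]\,d|\kappa_d|.$$

Then $|\nu|\le\mu'$, and (3) gives the required moments of $\nu$. The mass of $\mu'$ is at most $\sum_{d\ge1}(\delta/2)^d\le\delta$. Place the missing mass on the empty set to obtain $\mu$. ∎

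The next lemma gives two ways to satisfy (3). The first yields the sharp one-round bound. The second can be iterated and preserves genres.

***Lemma 3:***

(a) Let $E=[m]\times[k]$, and let $P$ be the law of a uniform singleton from $\{z\}\times[k]$. Then (3) holds with $\gamma=2/k$, and the law of $B$ does not depend on $z$.

(b) Suppose that $P\langle T\rangle\le\alpha^{|T|}$ for all $T$, and let $b$ be an integer with $2t\le b\le|E|$. Then (3) holds with $\gamma=11\alpha|E|/\sqrt b$. The law of $B$ depends only on $E$ and $b$, and $\Pr(T\subseteq B)\le(b/|E|)^{|T|}$. When Lemma 2 applies, $\mu$ is invariant under all permutations of $E$. In addition, $\nu$ can be chosen to depend on $P$ only through its moments of order at most $t$, and to be invariant under every permutation that preserves $P$.

*Proof:* (a) Let $B=I\times[k]$, where $I$ is a uniformly random subset of $[m]$. Set $g_1=2/k$ if $z\in I$ and $g_1=-2/k$ otherwise. Set $g_d=0$ for $d\ge2$.

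(b) Choose a uniform $b$-subset $B_0$ of $E$ and uniform signs $\xi\in\{\pm1\}^{B_0}$. Let $B=\{e\in B_0:\xi_e=1\}$. A given set of size $d\le t$ lies in $B_0$ with probability $\pi_d\ge(b/(2|E|))^d$. Put

$$\tilde g_d=\frac{2^d}{\pi_d}\sum_{U\subseteq B_0,\ |U|=d}P\langle U\rangle\prod_{e\in U}\xi_e.$$

If $T\subseteq B_0$, then $\mathbf 1\{T\subseteq B\}=\prod_{e\in T}(1+\xi_e)/2$. It follows that $\tilde g_d$ satisfies the identity in (3). For fixed $B_0$, Parseval's identity gives $\|\tilde g_d\|_2\le(4\alpha|E|/\sqrt b)^d$.

Every polynomial $p(\xi)$ of degree at most $d$ satisfies $\|p\|_2\le e^d\|p\|_1$ [21, Thm. 9.22]. On these polynomials, the functional $p\mapsto\mathbb E_\xi[\tilde g_dp]$ therefore has $L^1$ operator norm at most $e^d\|\tilde g_d\|_2\le\gamma^d$. By the Hahn–Banach theorem, it is represented by a function $g_d$ with $|g_d|\le\gamma^d$. This proves (3).

The law of $B$ is invariant under all permutations, and so is $\mu$. The construction uses only the moments of $P$ of order at most $t$. Finally, average $\nu$ over the permutations that preserve these moments. The result is still a mask and has the stated invariance. ∎

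*2) Hiding the mask:* A CP that could recognize the users of $\mu$ would simply ignore them. We therefore hide $E$ inside $E\times[D]$. For a *key* $z:E\to[D]$, write $z(T)=\{(e,z(e)):e\in T\}$.

Fix $0<\eta<1$. The Markov kernel $K_z$ sends $T\subseteq E$ to the union of $z(T)$ and a noise set, which contains each member of $E\times[D]$ independently with probability $\eta$. For any measure $W$ on subsets of $E$,

$$(WK_z)\langle U\rangle=\sum_{T:\,z(T)\subseteq U}(1-\eta)^{|T|}\eta^{|U|-|T|}\,W\langle T\rangle.\tag{4}$$

***Lemma 4:*** Let $\sigma$ be a signed measure with $\sigma\langle T\rangle=0$ for $|T|\le t$ and $|\sigma\langle T\rangle|\le\alpha^{|T|}$ for all $T$. Suppose that $J\ge2$ and $D\ge J|E|\alpha^2/\eta$. For a uniform key and every fixed function $\phi$,

$$\mathbb E_z|(\sigma K_z)\phi|\le J^{-t/2}\|\phi\|_\infty.$$

*Proof:* The functions

$$\psi_U(A)=\prod_{f\in U}\frac{\mathbf 1\{f\in A\}-\eta}{\sqrt{\eta(1-\eta)}}$$

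form an orthonormal basis under the law of the noise set. Write $\phi=\sum_U\hat\phi(U)\psi_U$. When $K_z$ is applied to a set $T'$, the mean of $\psi_U$ is $((1-\eta)/\eta)^{|U|/2}$ if $U\subseteq z(T')$, and zero otherwise. Hence

$$(\sigma K_z)\phi=\sum_T\sigma\langle T\rangle\Big(\frac{1-\eta}{\eta}\Big)^{|T|/2}\hat\phi(z(T)).$$

By the Cauchy–Schwarz inequality, the square of this sum is at most

$$\Big(\sum_T\frac{\sigma\langle T\rangle^2}{(\eta D)^{|T|}}\Big)\Big(\sum_TD^{|T|}\hat\phi(z(T))^2\Big).$$

The first factor is at most $\sum_{d>t}J^{-d}\le J^{-t}$. The second has expectation at most $\sum_U\hat\phi(U)^2\le\|\phi\|_\infty^2$. ∎

*3) Stacking the locks:* Let $1/F\le\delta\le1/(4r)$, and put $m=\lceil1/\delta\rceil$ and $\eta=\delta/k$. Let $E_0=[m]\times[k]$, and choose $z_0\in[m]$ uniformly. Let $P_0$ be the law of a uniform singleton from $\{z_0\}\times[k]$.

For $i=1,\dots,r$, take a mask $(\mu_i,\nu_i)$ for $P_{i-1}$ and an independent uniform key $z_i:E_{i-1}\to[D_i]$. Define

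$$E_i=E_{i-1}\times[D_i],\qquad W_i=\frac{P_{i-1}+\mu_i-\nu_i}{1+\delta},\qquad P_i=W_iK_{z_i}.\tag{5}$$

Let $\mathbf 1_\emptyset$ be the point mass on the empty set, and put $W_i'=(\mathbf 1_\emptyset+\mu_i)/(1+\delta)$. The distributions $W_i$ and $W_i'$ have the same moments of order at most $t$.

We call the stack *admissible* if the following conditions hold for some $J\ge2$ and numbers $\alpha_i$.

- **(A1)** $\mu_i$, $D_i$ and $\alpha_i$ do not depend on the keys, and $\nu_i$ depends only on $z_{i-1}$.
- **(A2)** $P_{i-1}\langle T\rangle\le\alpha_i^{|T|}$ and $\mu_i\langle T\rangle\le\delta\alpha_i^{|T|}$ for all $T$, and $D_i\ge J|E_{i-1}|\alpha_i^2/\eta$.
- **(A3)** $|E_r|\le F$ and $rnF^2J^{-t/2}\le\delta$.

We identify $E_r$ with a subset of $\mathcal F$.

***Proposition 1:*** For an admissible stack, every $r$-round $\epsilon$-LDP protocol with $n$ users has ratio at most $7r\delta$ on the resulting family of distributions $P_r$.

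*Proof:* Fix the public randomness. Let $P^{[i]}$ be the distribution obtained from (5) by replacing $W_i$ with $W_i'$ and keeping the later masks unchanged. By (A1), $P^{[i]}$ depends only on $z_i,\dots,z_r$. With $\sigma_i=W_i-W_i'$, we have

$$P_r-P^{[i]}=(1+\delta)^{-(r-i)}\sigma_iK_{z_i}K_{z_{i+1}}\cdots K_{z_r}.$$

The measure $\sigma_i$ does not depend on $z_i$. Its moments vanish up to order $t$, and $|\sigma_i\langle T\rangle|\le\alpha_i^{|T|}$ by (A2). Markov kernels do not increase the supremum norm. Thus, for fixed $\phi$ and fixed values of the other keys, Lemma 4 gives

$$\mathbb E_{z_i}|(P_r-P^{[i]})\phi|\le J^{-t/2}\|\phi\|_\infty.\tag{6}$$

Suppose that the sets are drawn from a distribution $P$, and condition on the first $j-1$ rounds. The sets remain independent, and $A_u$ has law proportional to $q_{u,j-1}P$. The messages of round $j$ are therefore independent, and user $u$ sends $s$ with probability

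$$\frac{Q_{u,j}(s\mid\emptyset)\,P\phi_s}{P\phi},\qquad\phi_s=\frac{q_{u,j}}{q_{u,j}(\emptyset)},\qquad\phi=\frac{q_{u,j-1}}{q_{u,j-1}(\emptyset)}.\tag{7}$$

Here $q_{u,j}$ is evaluated with last message $s$. By (1), both $\phi_s$ and $\phi$ take values in $[e^{-\epsilon},e^\epsilon]$.

The *real* transcript uses (7) with $P=P_r$ in every round. Define an *ideal* transcript that uses (7) with $P=P^{[i]}$ in round $j$, where $i=r+1-j$.

For positive measures $a,a'$ with masses $|a|,|a'|$, the total variation distance between $a/|a|$ and $a'/|a'|$ is at most $\|a-a'\|_1/|a|$. Given a common past, the real and ideal laws of user $u$'s message are therefore within

$$e^\epsilon\sum_sQ_{u,j}(s\mid\emptyset)\,|(P_r-P^{[i]})\phi_s|.$$

The ideal past before round $j$ involves only the keys $z_{i+1},\dots,z_r$. Given that past and all other keys, $z_i$ is still uniform. By (6), the last display has expectation at most $e^{2\epsilon}J^{-t/2}\le F^2J^{-t/2}$. Summing over users and rounds and using (A3), we can couple the two transcripts so that they differ with probability at most $\delta$, averaged over the keys. The ideal transcript is independent of $z_0$.

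It remains to bound the hit rate. Since $\mu_i-\nu_i\ge0$, the distribution $P_r$ equals $(1+\delta)^{-r}P_0K_{z_1}\cdots K_{z_r}$ plus a nonnegative measure of mass at most $r\delta$. Let $S_z$ be the image of $\{z_0\}\times[k]$ under the successive maps $e\mapsto(e,z_i(e))$. Under $P_0K_{z_1}\cdots K_{z_r}$, a user holds one uniform member of $S_z$ together with noise. Each resource belongs to the noise with probability at most $r\eta$. Hence $h(S_z)\ge1-r\delta\ge3/4$, and every $S$ satisfies

$$h(S)\le r\delta+\frac{r\delta|S|}{k}+\frac{|S\cap S_z|}{k}.\tag{8}$$

For fixed $z_1,\dots,z_r$, the $m$ possible sets $S_z$ are disjoint. The output of the ideal transcript therefore satisfies $\mathbb E|S\cap S_z|\le\delta\,\mathbb E|S|\le\delta k$. Averaged over the keys, the real protocol has $\mathbb E\,h(S)\le(2r+2)\delta\le4r\delta$. Its ratio $\rho$ must satisfy $3\rho/4-1/F\le4r\delta$. Since $1/F\le\delta$, this gives $\rho\le7r\delta$. ∎

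*4) Ratio analysis:* We now choose the parameters of the stack.

*Proof of the converse in Theorem 1:* Take $r=1$ and

$$J=\lfloor F^{1/7}\rfloor,\qquad t=\Big\lceil\frac{2\log(nF^3)}{\log J}\Big\rceil,\qquad\delta=\frac{8t^2}{k}.$$

Then $t=O(\log n/\log F)$. If $\delta>1/4$, the bound $7\delta$ is trivial.

Otherwise, use Lemmas 2 and 3(a), noting that $2/k=\delta/(4t^2)$. Put $\alpha_1=1$ and $D_1=Jk^4$. Condition (A1) is immediate. Since $m\le k$ and $1/\delta\le k$, condition (A2) holds, and $|E_1|\le Jk^6\le F$. Also $nF^2J^{-t/2}\le1/F\le\delta$. Proposition 1 bounds the ratio by $56t^2/k$. ∎

***Theorem 2:*** Let $r\ge1$, $F\ge k^2$ and $n\ge F$. On the class $\mathcal G_{r+3}$, every $r$-round $\epsilon$-LDP protocol with $n$ users has ratio

$$O\big(r\,(\log n)^2\,k^{-6^{-r}/3}\big).$$

*Proof:* Take

$$J=4,\qquad t=\lceil\log_2(nF^4)\rceil,\qquad a=\lfloor k^{6^{-r}/3}\rfloor,\qquad\delta=44t^2/a.$$

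It suffices to bound the ratio by $7r\delta$, so we may assume that $r\delta\le1/4$. Then $1/F\le\delta$, $r\le F$ and $m\le a$. In particular, $rnF^2J^{-t/2}\le\delta$.

Set $R_0=m$ and $\Lambda_0=1$. Writing $R=R_{i-1}$ and $\Lambda=\Lambda_{i-1}$, define the integers

$$\Lambda_i=2a^2R\Lambda^2,\qquad D_i=aR(\Lambda_i/2)^2,\qquad R_i=RD_i=a^5R^4\Lambda^4.$$

Then $|E_i|=R_ik$. The numbers $Z_i=a^2R_i\Lambda_i$ satisfy $Z_0\le a^3$ and

$$Z_i=2a^9R^5\Lambda^6\le Z_{i-1}^6.$$

Consequently $R_i,\Lambda_i\le a^{3\cdot6^r}\le k$ for all $i\le r$. Hence $|E_r|\le k^2\le F$, which completes (A3).

We construct the masks inductively while maintaining

$$P_i\langle T\rangle\le(\Lambda_i/k)^{|T|}\quad\text{for all }T.\tag{9}$$

This holds for $i=0$. At step $i$, put $b=(aR\Lambda)^2$ and $\alpha_i=b/|E_{i-1}|=\Lambda_i/(2k)$. Then $2t\le b\le|E_{i-1}|$. Lemma 3(b), applied with $\alpha=\Lambda/k$, gives $\gamma=11/a=\delta/(4t^2)$. Lemma 2 then supplies a mask with $\mu_i\langle T\rangle\le\delta\alpha_i^{|T|}$.

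Since $\Lambda/k\le\alpha_i/2$ and $a\ge4/\delta$, condition (A2) holds. For nonempty $T$,

$$W_i\langle T\rangle\le P_{i-1}\langle T\rangle+2\mu_i\langle T\rangle\le(\tfrac12+2\delta)\alpha_i^{|T|}\le\alpha_i^{|T|}.$$

By (4), $P_i\langle T\rangle\le(\alpha_i+\eta)^{|T|}\le(2\alpha_i)^{|T|}$, which is (9).

Equation (4) also shows that the moments of $P_i$ of order at most $t$ equal those of $W_i'K_{z_i}$. They therefore depend only on $z_i$. By Lemma 3(b), the same is true of $\nu_{i+1}$. Since $P_0$ depends only on $z_0$, condition (A1) holds, and the stack is admissible.

Finally, $P_0$ has two genres, namely $\{z_0\}\times[k]$ and its complement in $E_0$. By Lemma 3(b), masking preserves the genres. The kernel $K_{z_i}$ carries them to their images and adds the single genre $E_i\setminus z_i(E_{i-1})$. The unused resources form one more genre. Thus $P_r\in\mathcal G_{r+3}$, and Proposition 1 applies. ∎

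### D. Solution to Coverage Maximization with Few Surveys

*1) Hidden genres:* For a vector $x\ge0$, give a user the weight $w=e^{-x(A)}$, and define

$$G_x(f,g)=\mathbb E[w\,\mathbf 1\{f,g\in A\}],\qquad M(x)=\mathbb E[wX].$$

Given an estimate $\hat G$ of $G_x$, *link* two resources if swapping them changes no entry of $\hat G$ by more than $2\theta$. The connected components of this graph are called *clusters*.

***Lemma 5:*** Let $P\in\mathcal G_N$, and let $x$ be constant on genres. Suppose that $\hat G$ is entrywise within $\theta$ of $G_x$. Then the clusters are unions of genres. Let $y$ be the average of the indicator vector of $S^*$ over each cluster, and put $Y=y(A)$ and $\Delta=20\theta F^4$. Then

$$|\mathbb E[w(X-Y)]|\le\Delta,\qquad\mathbb E[w(X-Y)^2]\le M(x)+\Delta.\tag{10}$$

*Proof:* A swap within a genre preserves $G_x$, so any two members of a genre are linked.

A linked swap changes each entry of $G_x$ by at most $4\theta$. Every permutation within clusters is a product of at most $F^2$ linked swaps. To see this, take a spanning tree of each cluster, move the correct item to a leaf, remove that leaf, and repeat. Hence $G_x$ is entrywise within $4\theta F^2$ of its average $\bar G$ over all such permutations.

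The entries of $\bar G$ are nonnegative. Its diagonal is constant on each cluster, and each off-diagonal entry depends only on the two clusters involved. The vector $v=\mathbf 1_{S^*}-y$ sums to zero on each cluster $c$, and $\sum_{f\in c}v_f^2\le|S^*\cap c|$. It follows that

$$\sum_fv_f\bar G(f,f)=0,\qquad v^{\mathsf T}\bar Gv\le\sum_f\bar G(f,f)v_f^2\le\sum_{f\in S^*}\bar G(f,f).$$

Now $\mathbb E[w(X-Y)]=\sum_fv_fG_x(f,f)$ and $\mathbb E[w(X-Y)^2]=v^{\mathsf T}G_xv$, while $M(x)=\sum_{f\in S^*}G_x(f,f)$. Since $\|v\|_1\le2k$, replacing $\bar G$ by $G_x$ costs at most $4\theta F^2(4k^2+k)\le\Delta$. ∎

The CP does not know $y$, but it can try every candidate. Put $\beta_j=k^{-2^{-j}}$ and $\theta=F^{-5}/2000$. All estimates below use Lemma 1 with tolerance $\theta$.

**Algorithm 1: Coverage maximization with $N$ hidden genres**

1. Set $\mathcal X_0=\{0\}$.
2. In round $j=1,\dots,r+1$, do the following for every $x\in\mathcal X_{j-1}$.
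   - Estimate $G_x$ and form the clusters. Discard $x$ if there are more than $N$ clusters.
   - List all vectors $y$ that are constant on clusters and whose cluster sums are nonnegative integers with total $k$.
   - If $j\le r$, put $x+\beta_jy$ into $\mathcal X_j$ for every listed $y$.
3. In round $r+2$, estimate $\Psi$ at every member of $\mathcal X_r$ and every vector listed in round $r+1$.
4. Round the vector with the largest estimate, as in (2). Output $\emptyset$ if there is none.

***Theorem 3:*** Let $1\le r\le\log_2\log_2k$. Algorithm 1 is $\epsilon$-LDP, uses $r+2$ rounds and $F^{O(Nr)}$ users, and has ratio $k^{-2^{-r}}/16$ on $\mathcal G_N$. For $r=\lfloor\log_2\log_2k\rfloor$, this ratio is at least $1/64$.

*Proof:* Each list has at most $(k+1)^N$ members, so Lemma 1 gives the bound on the number of users. Since $\beta_r\le1/2$ and $\beta_{j-1}=\beta_j^2$, we have $\sum_{j=1}^r\beta_j\le1$. Thus every candidate has $\ell_1$ norm at most $k$.

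Assume that all estimates are accurate. By Lemma 5 and induction, every candidate is constant on genres, and none is discarded. We may assume $V\ge1/F$, since otherwise the guarantee is trivial. Then $\Delta\le V/100$.

Follow the branch $x_0=0$, $x_j=x_{j-1}+\beta_jy_j$, where $y_j$ is the vector of Lemma 5 for $x_{j-1}$. We claim that

$$M(x_j)\le2V/\beta_j.\tag{11}$$

For $j=0$, this follows from $\beta_0=1/k$ and $X\le k\mathbf 1\{X\ge1\}$. For the inductive step, put $w=e^{-x_{j-1}(A)}$ and $Y=y_j(A)$. We use $X\le\mathbf 1\{X\ge1\}(Y+|X-Y|)$, the Cauchy–Schwarz inequality, and (10):

$$\begin{aligned}
M(x_j)&=\mathbb E[we^{-\beta_jY}X]\\
&\le\mathbb E[\mathbf 1\{X\ge1\}Ye^{-\beta_jY}]+\mathbb E[\mathbf 1\{X\ge1\}w|X-Y|]\\
&\le\frac{V}{e\beta_j}+\sqrt{V\Big(\frac{2V}{\beta_j^2}+\frac V{100}\Big)}\le\frac{2V}{\beta_j}.
\end{aligned}$$

This proves (11).

Now let $w=e^{-x_r(A)}$, $Y=y_{r+1}(A)$ and $\ell=\mathbb E\min\{1,Y\}$. Note that $\ell\le2\Psi(y_{r+1})$. Pointwise,

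$$\mathbf 1\{X\ge1\}\le(1-w)+\min\{1,Y\}+w(X-Y)_+.$$

The first part of (10) gives $\mathbb E[w(X-Y)_+]\le\mathbb E[w(Y-X)_+]+\Delta$. Split the last expectation according to whether $Y<1$. The second part of (10), together with (11), gives

$$\mathbb E[w(Y-X)_+]\le\ell+\sqrt{\Pr(Y\ge1)\,\mathbb E[w(X-Y)^2]}\le\ell+\sqrt{3\ell V/\beta_r}.$$

Consequently,

$$V\le\Psi(x_r)+2\ell+\sqrt{3\ell V/\beta_r}+V/100.$$

If both $\Psi(x_r)$ and $\Psi(y_{r+1})$ were below $\beta_rV/16$, the right side would be at most $(\frac1{16}+\frac14+\sqrt{3/8}+\frac1{100})V<V$. So one of these two candidates has $\Psi\ge\beta_rV/16$.

Selection loses at most $2\theta$, and inaccurate estimates cost at most $(r+2)F^{-3}$. These losses sum to less than $1/F$, and (2) gives the ratio. For $r=\lfloor\log_2\log_2k\rfloor$, we have $\beta_r\ge1/4$. ∎

*2) Arbitrary preferences:* Without genres, the standard multiplicative method gives a weaker guarantee.

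***Proposition 2:*** For $1\le r\le\log_2F$, there is an $\epsilon$-LDP protocol with $r+1$ rounds, $F^{O(1)}$ users, and ratio $(k/F)^{1/r}/128$.

*Proof:* Put $L=(F/k)^{1/r}$ and $\theta=1/(64kF)$. Define

$$\Phi(x)=\mathbb E\frac{x(A)}{1+x(A)}\le\Psi(x),\qquad g_f(x)=\mathbb E\frac{\mathbf 1\{f\in A\}}{(1+x(A))^2}.$$

Run the following process in parallel for every power of two $\lambda\in[1/(32kF),1]$. Start from $x_f=k/F$. In each of $r$ rounds, estimate all $g_f(x)$ within $\theta$, and multiply $x_f$ by $L$ if its estimate is at least $\lambda$. Then rescale $x$ by $\min\{1,k/\|x\|_1\}$. In the last round, estimate $\Psi$ at all the resulting vectors and round the best one.

Assume accurate estimates and $V\ge1/F$. Consider the run with $V/32<k\lambda\le V/16$, for which $\theta\le\lambda/2$. An update from $x$ to $x'\le Lx$ increases $\Phi$ by at least

$$\frac1L\sum_f(x_f'-x_f)g_f(x)\ge\frac{\lambda\|x'-x\|_1}{2L}.$$

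Before rescaling, the final vector thus satisfies $\Phi(x)\ge\lambda(\|x\|_1-k)/(2L)$. If $\|x\|_1\ge2k$, concavity shows that the rescaled vector has $\Phi\ge k\lambda/(4L)\ge V/(128L)$.

Suppose instead that $\|x\|_1<2k$. Every $f$ with $x_f<1$ was skipped in some round. Since $g_f$ decreases as $x$ grows, such an $f$ has $g_f(x)\le3\lambda/2$. Users with $x(A)\ge1$ have mass at most $2\Phi(x)$. The other users served by $S^*$ contain such an $f\in S^*$, and so have mass at most $6k\lambda\le3V/8$. Hence $\Phi(x)\ge5V/16$, and rescaling loses at most a factor 2.

The selection and failure losses again sum to less than $1/F$. ∎

## V. Performance Evaluation

The evaluation is analytical. The theorems are asymptotic worst-case statements, and we do not claim that our protocols are computationally efficient.

*1) Effects of the number of users:* For $F\ge k^7$, Theorem 1 shows that one survey needs $F^{\Theta(\sqrt k)}$ users to reach any fixed, sufficiently small constant ratio. The robust design of [1], with moments of order up to $t$ in place of the histogram, is thus optimal among one-round protocols up to a constant factor in the ratio. The loss comes from having only one round.

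*2) Effects of the number of rounds:* For each fixed $r$, Theorem 2 shows that a constant ratio requires $n\ge\exp(\Omega(k^{6^{-r}/6}))$, with a constant depending on $r$ and the ratio. With quasi-polynomially many users, the genre model has the following round complexity.

***Corollary 1:*** Fix $c>1$ and let $k\to\infty$. Suppose that $N\ge\log_2\log_2k+3$ and

$$F^{CN\log_2\log_2k}\le n\le\exp((\ln k)^c),$$

where $C$ is a sufficiently large universal constant. The least number of rounds needed for ratio $1/64$ on $\mathcal G_N$ lies between $(1-o(1))\log_6\log k$ and $\log_2\log_2k+2$.

*Proof:* The upper bound is Theorem 3. For the lower bound, suppose that $r\le\log_6\log k$ rounds suffice. Then $\mathcal G_{r+3}\subseteq\mathcal G_N$. Theorem 2 forces $6^{-r}\log k=O_c(\log\log k)$, which gives the claim. ∎

The same lower bound holds for every fixed positive ratio, and it applies to arbitrary preferences as well. For arbitrary preferences, Proposition 2 gives ratio $1/256$ in at most $\log_2(F/k)+2$ rounds.

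*3) Effects of the privacy budget:* All bounds are uniform over $1/F\le\epsilon\le\ln F$. Raising $\epsilon$ within this range does not change the orders above.

*4) Effects of a leasing price:* As in [1], the CP may instead maximize revenue net of leasing costs. Consider the objective $h(S)-|S|/(2k)$ with no budget constraint, on an admissible stack. The set $S_z$ earns at least $1/4$.

We may assume $|S|\le2k$, since larger sets earn less than the empty set. The revenue then lies in $[-1,1]$. By (8) and the bound $\mathbb E|S\cap S_z|\le\delta\,\mathbb E|S|$, the ideal transcript earns at most $r\delta$ in expectation. The real protocol therefore earns at most $(r+2)\delta$ for some choice of keys. The lower bounds of Theorems 1 and 2 thus also limit the attainable share of the optimal revenue.

## VI. Conclusion

We studied locally private caching when users hold sets of acceptable resources. For $F\ge k^7$, we determined the optimal one-round ratio up to a constant factor and showed that a moment ambiguity set attains it. For $F\ge k^2$, we proved that a constant ratio in any fixed number of rounds requires $\exp(k^{\Omega(1)})$ users. In the genre model, under the conditions of Corollary 1, the number of rounds needed is $\Theta(\log\log k)$.

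We did not determine the round complexity for arbitrary preferences. When $F$ and $n$ are sufficiently large polynomials in $k$, it lies between $\Omega(\log\log k)$ and $O(\log k)$. Closing this gap, and the gap between the bases 2 and 6 in Theorems 2 and 3, remains open.
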